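# Worst-Case Variance Loss of Shared Sample Allocations for Multi-Output Approximate Control Variates: Sharp Bounds for Independent Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-output approximate control variate estimator serves $p\ge2$ statistics with one sample allocation. Dixon, Warner, Bomarito, and Gorodetsky choose it by minimizing the determinant of the estimator covariance. We determine the factor by which a statistic's variance can then exceed its variance under the allocation best for it.

The setting is independent sampling (ACV-IS) with real sample sizes and known first-order covariances, which are exact for means. Each of the $K$ low-fidelity models costs no more than the high-fidelity model, and together they reproduce no combination of its statistics exactly.

If every model must be used, the classical bound $p$ is sharp. If models may be discarded, that bound fails, and the supremum of the loss over all ensembles is exactly
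$$\Lambda_p=\min_{t>0}\frac{(4+t)^p-1}{t}\sim e\,p\,4^{p-1}.$$
If one run of all models costs at most $S_0>1$ high-fidelity runs, the loss is at most $p\max\{4,S_0\}$, which is sharp as $p\to\infty$. The lower bounds hold for every increasing function of the covariance, so no such objective beats the determinant in the worst case. Two rules of a different form lose at most $K+1$ and $8p+1$, and no rule can guarantee less than $\min\{p,K+1\}$. For unrestricted sample sets, no bound in terms of $p$ and $K$ exists.

## 1. Introduction

The accuracy of a multi-fidelity estimator depends on how its budget is divided among the models. For one scalar statistic, the division is chosen to minimize a variance. This has been done for multi-fidelity Monte Carlo (MC) [3], approximate control variates (ACV) [2, 4], and multi-level best linear unbiased estimators [5]. With several statistics, a model that is valuable for one may be useless for another, and the allocation becomes a compromise.

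Existing methods settle the compromise by minimizing a scalar function of the estimator covariance. Croci, Willcox, and Wright [6] use the largest variance. Destouches, Mycek, and Gürol [7] use the trace, and Dai, Tchelepi, and Tartakovsky [8] work with a general weighting matrix. Dixon, Warner, Bomarito, and Gorodetsky [1] introduced the multi-output ACV (MOACV) estimator for means, covariances, and main effect variances. They minimize the determinant under ACV-IS sampling, note that the trace is an alternative, and leave other allocation strategies open.

The closest guarantee comes from optimal design. When designs can be mixed, the determinant-optimal design loses at most a factor $p$ on any linear combination of $p$ parameters [9, 10]. ACV optimizers, however, also select models [4], and one model is discarded in the trajectory study of [1]. A retained model must be run on every high-fidelity sample, so mixing two allocations can cost far more than their average. To our knowledge, no sharp guarantee was known in this situation, and no lower bound was known that covers all objectives.

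The contributions are as follows. The first three concern ACV-IS under the assumptions of Section 3.1.

First, we find the exact worst-case loss of the determinant under model selection (Propositions 3.2 and 3.3). It is $8+2\sqrt{15}\approx15.7$ for two statistics, about $107.5$ for three, and exponential in general. These values need many models of large total cost. For bounded total cost the loss is linear in $p$, and we find the asymptotic constant.

Second, we show that no increasing function of the covariance has a better worst case (Proposition 3.3). This remains true if the function may use the costs and the high-fidelity covariance.

Finally, we show how much other rules can gain. The best guarantee has order $\min\{p,K+1\}$, and it equals $K+1$ when $p\ge K+1$ (Propositions 3.4–3.6). Proposition 3.7 shows that such guarantees do not extend to unrestricted sample sets.

Two proof ideas are borrowed. The random thinning of models in Appendix A is a form of Maurey's empirical method [11]. The cyclic comparison in Appendix B is in the spirit of Nash's characterization of the product rule in bargaining [12].

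Section 2 reviews the estimator and Section 3 states the bounds. Section 4 gives the extremal examples, and Section 5 evaluates the guarantees for the trajectory study. Longer proofs are in the appendices.

## 2. Background

### 2.1. Notation

Model $0$ is the high-fidelity model. The costs are $C_0=1$ and $0<C_i\le1$ for $i=1,\dots,K$, with total $S=\sum_{i=0}^KC_i$. The symbols $\preceq$ and $\prec$ denote the Loewner order.

Let $\mathbf Q_i(\mathcal N)$ be the vector of MC estimators of model $i$ on the sample set $\mathcal N$, where $\mathbf Q_0$ has $p\ge2$ entries. The expressions of [1] have the first-order form
$$\operatorname{Cov}[\mathbf Q_i(\mathcal N),\mathbf Q_j(\mathcal M)]=\frac{|\mathcal N\cap\mathcal M|}{|\mathcal N||\mathcal M|}\operatorname{Cov}[\mathbf g_i,\mathbf g_j]\tag{2.1}$$
for centered random vectors $\mathbf g_i$. For means, $\mathbf g_i$ is the centered model output and (2.1) is exact. For variances and main effect variances, (2.1) is the leading term for large sample sizes.

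Give the span of all entries of the $\mathbf g_i$ the covariance inner product. Let $H_i$ be the span of the entries of $\mathbf g_i$, and let $P_i$ be the orthogonal projection onto $H_i$.

### 2.2. Multi-Output Approximate Control Variates

In ACV-IS, the models share $N>0$ samples, and model $i$ has $m_i\ge0$ further samples of its own. We call $a=(N,m_1,\dots,m_K)$ an *allocation*. Let $\Sigma(a)$ be the MOACV covariance with the optimal weights of [1], which minimize it in the Loewner order.

Fix $\mathbf c\in\mathbb R^p$ and put $g=\mathbf c^T\mathbf g_0$. Choosing weights amounts to choosing $h_i\in H_i$, with $h_i=0$ if $m_i=0$. The error is the average of $g-\sum_ih_i$ over the shared samples plus the average of each $h_i$ over its own samples. Hence
$$\mathbf c^T\Sigma(a)\mathbf c=\min_{h_i}\left\{\frac{\|g-\sum_ih_i\|^2}{N}+\sum_{m_i>0}\frac{\|h_i\|^2}{m_i}\right\}=\langle g,\Phi(a)^{-1}g\rangle,\tag{2.2}$$
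where $\Phi(a)=N\,\mathrm{Id}+\sum_im_iP_i$. With $y=\Phi(a)^{-1}g$, the minimizer is $h_i=m_iP_iy$, and then $g-\sum_ih_i=Ny$. This is the best linear unbiased form of ACV-IS [5].

Lagrange multipliers give the dual formula
$$\mathbf x^T\Sigma(a)^{-1}\mathbf x=\min\{\langle z,\Phi(a)z\rangle:\operatorname{Cov}[\mathbf g_0,z]=\mathbf x\}.\tag{2.3}$$
Since $\Phi$ is linear in $a$, it follows that $\Sigma(a+ta')^{-1}\succeq\Sigma(a)^{-1}+t\,\Sigma(a')^{-1}$ for $t>0$. Taking determinants,
$$\det\Sigma(a+ta')\le\frac{\det\Sigma(a)}{1+tL(a,a')},\qquad L(a,a')=\max_{\mathbf c\ne0}\frac{\mathbf c^T\Sigma(a)\mathbf c}{\mathbf c^T\Sigma(a')\mathbf c}.\tag{2.4}$$

### 2.3. Sample Allocation

The cost of an allocation is
$$\operatorname{cost}(a)=s(a)N+\sum_iC_im_i.$$
For a *fixed ensemble*, every model is run on the shared samples and $s(a)=S$. Under *model selection*, models with $m_i=0$ are discarded and $s(a)=1+\sum_{m_i>0}C_i$.

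We scale the budget to one and call $a$ *feasible* if $\operatorname{cost}(a)\le1$. Because $\Sigma(ta)=\Sigma(a)/t$, a determinant-optimal allocation $a$ has cost one and satisfies
$$\det\Sigma(a)\le\operatorname{cost}(\hat a)^p\det\Sigma(\hat a)\quad\text{for every allocation }\hat a.\tag{2.5}$$

## 3. Variance Loss Bounds

### 3.1. Setup and Summary

> **Assumptions for the ACV-IS results.** Sample sizes are real numbers. The covariances are known and given by (2.1). No nonzero $\mathbf c$ has $\mathbf c^T\mathbf g_0\in H_1+\dots+H_K$.

By (2.2), the last assumption gives $\Sigma(a)\succeq R/N$ for a fixed matrix $R\succ0$. The cost is lower semicontinuous, so determinant-optimal allocations exist. We also have $\Sigma(a)\succeq\operatorname{Var}[\mathbf g_0]/(N+\sum_im_i)$.

The *loss* of a feasible allocation is
$$\mathcal L(a)=\sup_{a'\text{ feasible}}L(a,a').$$
Thus $\mathcal L(a)\le L$ means that every statistic, and every linear combination of statistics, is within a factor $L$ of its own best variance. Each lower bound below concerns the mean of a single output in a Gaussian problem with $p$ outputs.

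**Table 1.** Worst-case loss under ACV-IS.

| Choice of allocation | Fixed ensemble | Model selection | Propositions |
|---|---|---|---|
| Determinant, any $K$ | $p$ | $\Lambda_p$ | 3.1–3.3 |
| Best objective, any $K$ | $p$ | $\Lambda_p$ | 3.3 |
| Best allocation, given $K$ | $\min\{p,K+1\}$ | between $\min\{p,K+1\}$ and $\min\{8p+1,K+1\}$ | 3.1, 3.4–3.6 |

### 3.2. The Determinant Objective

We begin with the classical bound [9, 10].

**Proposition 3.1 (Fixed ensemble).** *For a fixed ensemble, every determinant-optimal allocation has loss at most $p$.*

*Proof.* If $a'$ is feasible, then $\operatorname{cost}(a+ta')\le1+t$. Equations (2.4) and (2.5) give $1+tL(a,a')\le(1+t)^p$. Let $t\to0$. ∎

Under model selection the first step fails, because the models used by each allocation must also be run on the shared samples of the other.

**Proposition 3.2 (Model selection).** *Under model selection, every determinant-optimal allocation satisfies*
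$$\mathcal L(a)\le\min\big\{\Lambda_p,\;p\max\{4,S\}\big\},\qquad\Lambda_p=\min_{t>0}\frac{(4+t)^p-1}{t}.$$

The proof is in Appendix A. The minimum of $(4+t)^p/t$ is $4^{p-1}p^p/(p-1)^{p-1}$, and $\Lambda_p$ lies between $1-4^{-p}$ times this value and the value itself. Hence $\Lambda_p\sim e\,p\,4^{p-1}$.

### 3.3. General Objectives

An *objective* is a real function $\phi$ of the estimator covariance such that $\Sigma\prec\Sigma'$ implies $\phi(\Sigma)<\phi(\Sigma')$. It may also depend on the costs and on $\operatorname{Var}[\mathbf g_0]$. Examples are the determinant, weighted traces, the largest variance, and the largest eigenvalue, with or without standardizing the outputs to unit variance.

**Proposition 3.3 (Lower bound for every objective).** *Let $\phi$ be an objective and let $0<\eta<1$. In each case below, there is a Gaussian mean estimation problem with $\operatorname{Var}[\mathbf g_0]=I_p$ in which every feasible minimizer of $\phi$ gives some output more than $(1-\eta)L$ times its best variance.*

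1. *$L=p$, with $K=2$, for a fixed ensemble or under model selection.*
2. *$L=\Lambda_p$, under model selection, with $K$ depending on $p$ and $\eta$.*
3. *$L=p\max\{4,S_0\}$, under model selection with $S\le S_0$, for any $S_0>1$ and all $p\ge p_0(S_0,\eta)$. Here $K$ grows with $p$.*

The proof is in Appendix B. With Propositions 3.1 and 3.2, it shows that the determinant is minimax among objectives, exactly in the first two cases and asymptotically in the third.

### 3.4. Other Allocation Rules

Proposition 3.3 does not cover rules that act on the sample sizes directly. Nor does it cover criteria standardized by each statistic's best attainable variance [13]. We give two rules of the first kind.

**Proposition 3.4 (Equal spending).** *The allocation with $N=1/(K+1)$ and $N+m_i=1/((K+1)C_i)$ is feasible and has loss at most $K+1$, for a fixed ensemble or under model selection.*

*Proof.* Each model uses at most $1/(K+1)$ of the budget. We have $\Phi(a)\succeq N\,\mathrm{Id}$ and $\Phi(a)\succeq(N+m_i)P_i$. Every feasible $a'$ therefore satisfies
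$$\Phi(a')\preceq(K+1)\Big(N'+\sum_iC_im_i'\Big)\Phi(a)\preceq(K+1)\Phi(a).$$
Invert and apply (2.2). ∎

The second rule keeps the determinant but fixes the high-fidelity sample size in advance.

**Proposition 3.5 (Reserved high-fidelity samples).** *Under model selection, fix $N=1/(8p+1)$ and $\lambda=(8p+1)/4$. Choose the $m_i$ to minimize $\log\det\Sigma(a)+\lambda\operatorname{cost}(a)$. The resulting allocation is feasible and has loss at most $8p+1$.*

The proof is in Appendix A. The next result limits all further improvement.

**Proposition 3.6 (Lower bound for every allocation).** *For all $p$, $K$, and $\eta>0$, there is a Gaussian mean estimation problem in which every feasible allocation has loss at least $\min\{p,K+1\}-\eta$, for a fixed ensemble or under model selection.*

*Proof.* Let $q=\min\{p,K+1\}$, take independent standard normal outputs, and let every low-fidelity model cost $C\to0$. For $i<q$, model $i$ returns output $i$ plus independent noise, with squared correlation $1-C^2$. Everything else that the low-fidelity models return is independent noise.

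Output $i<q$ has variance $C^2/N+(1-C^2)/(N+m_i)\ge1/(N+m_i)$. Taking $N=\sqrt C$ shows that its best variance is at most $(1+o(1))C$. Output $q$ has variance $1/N$, with best value at most $S=1+o(1)$.

If the loss is $L$, then $N$ and each $C(N+m_i)$ with $i<q$ are at least $(1-o(1))/L$. These $q$ numbers sum to at most $1+KC$, so $L\ge q-o(1)$. ∎

### 3.5. Unrestricted Sample Sets

The allocation problem of [1] is first posed for arbitrary finite sample sets. In this subsection the sample sizes are integers, and the assumptions of Section 3.1 are not imposed.

**Proposition 3.7 (Unrestricted sample sets).** *Let $p\ge2$ and $r\ge6$. For each statement below there are a budget and a Gaussian mean estimation problem, with $p$ outputs and two low-fidelity models of costs in $[C_0/r,C_0]$, for which it holds.*

1. *Every determinant-optimal choice of sample sets gives some output at least $r^{1-1/p}/3$ times its best variance.*
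2. *Every choice of sample sets within the budget gives some output at least $\sqrt r/2$ times its best variance.*

The proof is in Appendix C. We do not claim matching upper bounds here.

## 4. Synthetic Examples

The examples in Sections 4.1 and 4.2 are *balanced*, by which we mean that $\operatorname{Var}[\mathbf g_0]=I_p$ and that every allocation has
$$\Sigma(a)=\operatorname{diag}(\sigma_1,\sigma_2,\dots,\sigma_2).$$
Plain MC has $\Sigma=I_p$.

### 4.1. One Low-Fidelity Model

Take $p$ independent pairs of jointly Gaussian high- and low-fidelity outputs, with low-fidelity cost $C$. The first pair is uncorrelated, and the others have squared correlation $1-C^2$. If $m_1=0$, the determinant is at least one. If $m_1>0$ and the budget is spent, then
$$\sigma_1=\frac1N,\qquad\sigma_2=C\left(\frac CN+\frac{1-C^2}{1-N}\right).$$
As $C\to0$, the determinant-optimal $N$ tends to $1/p$, the minimizer of $N^{-1}(1-N)^{-(p-1)}$. The best variance of output 1 is at most $1+C$, so its loss tends to $p$.

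The trace is minimized at $1-N\sim\sqrt{(p-1)C}$. Output 2, whose best variance is asymptotic to $C$, then loses a factor asymptotic to $((p-1)C)^{-1/2}$. The trace therefore has no cost-independent guarantee, even for standardized outputs.

### 4.2. Many Weak Models

Let each of the $K$ low-fidelity models cost $C$, and let output $d$ of model $i$ be
$$g_{i,d}=\sqrt{\gamma_dC}\,g_{0,d}+\xi_{i,d},\qquad(\xi_{i,d})_{i\le K}\sim\mathcal N\Big(0,\;I_K-\frac{\mathbf 1\mathbf 1^T}{K+1}\Big).\tag{4.1}$$
The standard normal $g_{0,d}$ and the $p$ noise vectors are all independent, and $\gamma_2=\dots=\gamma_p$. The noise covariance is nonsingular, so the assumptions of Section 3.1 hold.

The noise nearly cancels when all models are used. A small fraction of the models is at best about one quarter as efficient, which is the source of the number 4 in $\Lambda_p$. Using all models, however, makes each shared sample expensive.

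**Proposition 4.1 (Extremal ensembles).** *Under model selection, the parameters in (4.1) can be chosen so that every determinant-optimal allocation gives output 1 any one of the following:*

1. *more than $L$ times the plain MC variance, for any given $L<\Lambda_p$;*
2. *$(1+o(1))pS_0$ times the plain MC variance as $p\to\infty$, with $S=S_0>1$ given;*
3. *at least $(1-o(1))4\theta p$ times its best variance as $p\to\infty$, with $S=S_0>1$ and $0<\theta<1$ given.*

The proof is in Appendix D.

*Remark 4.2.* The determinant also discards useful models in ordinary settings. Suppose $\dim H_i\le pC_i$ for every $i$, as when the output is a discretized field and cost is proportional to the number of unknowns. Normalize $\operatorname{Var}[\mathbf g_0]=I_p$. For feasible $a$, (2.3) gives
$$\operatorname{tr}\Sigma(a)^{-1}\le\operatorname{tr}(P_0\Phi(a))\le p\Big(N+\sum_iC_im_i\Big)\le p,$$
and the last inequality is strict if any low-fidelity model is used. By the arithmetic–geometric mean inequality, plain MC is the only determinant-optimal allocation under model selection, whatever the correlations.

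## 5. Application: Entry, Descent, and Landing Costs

The trajectory study in [1] has $K=3$, run times of 219, 47.4, 2.8, and 0.0007 seconds, and $p=54$ means and covariances. Thus $S\approx1.23$.

Under the assumptions of Section 3.1, a determinant-optimal allocation would lose at most 54 with all models retained, and at most 216 under model selection. Equal spending loses at most 4. With the budget of $10^4$ seconds used there, it makes about 11, 53, 893, and $3.6\times10^6$ runs. These are guarantees only. The actual losses depend on the covariances, and we have not computed them.

## 6. Conclusion

For ACV-IS under the assumptions of Section 3.1, the determinant used in [1] has the smallest worst-case loss of any objective. That loss is $p$ for a fixed ensemble and $\Lambda_p$ under model selection. Better guarantees require a different kind of rule, and they can reach order $\min\{p,K+1\}$ but no lower.

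Several questions remain open. We have not found the exact loss of the determinant for each pair $(p,K)$, or the best constant in Proposition 3.5. For ACV-IS we have also not treated rounding at small budgets, estimated covariances, or the higher-order terms in the variance and main effect expressions.

## Appendix A. Proof of Propositions 3.2 and 3.5

Model selection is allowed throughout this appendix.

**Lemma A.1.** *Suppose $a$ minimizes $\log\det\Sigma+\lambda\operatorname{cost}$ among allocations with the same $N$. For $\mathbf c\ne0$, put $g=\mathbf c^T\mathbf g_0$, $y=\Phi(a)^{-1}g$, and $v=\mathbf c^T\Sigma(a)\mathbf c$. Then every allocation $a'$ satisfies*
$$\frac{v}{\mathbf c^T\Sigma(a')\mathbf c}\le N'\frac{\|y\|^2}{v}+4\lambda\sum_iC_im_i'.\tag{A.1}$$

*Proof.* If $0\prec\hat\Sigma\preceq\Sigma$, all eigenvalues of $\Sigma^{-1}\hat\Sigma$ lie in $(0,1]$. Their product is at most the smallest of them, so
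$$\frac{\det\hat\Sigma}{\det\Sigma}\le\frac{\mathbf c^T\hat\Sigma\mathbf c}{\mathbf c^T\Sigma\mathbf c}.\tag{A.2}$$

Increase $m_i$ by $N$. This raises the cost by at most $2NC_i$. In (2.2), add $h=\frac N2P_iy$ to the old minimizer $h_i$ and use
$$\frac{\|h_i+h\|^2}{m_i+N}\le\frac{\|h_i\|^2}{m_i}+\frac{\|h\|^2}{N},$$
omitting the first term on the right if $m_i=0$. The variance changes by at most
$$N\|y-\tfrac12P_iy\|^2-N\|y\|^2+\tfrac N4\|P_iy\|^2=-\tfrac N2\|P_iy\|^2.$$
By (A.2), $\log\det\Sigma$ falls by at least $N\|P_iy\|^2/(2v)$. Optimality gives $\|P_iy\|^2\le4\lambda C_iv$.

Finally, the Cauchy–Schwarz inequality gives $v^2=\langle g,y\rangle^2\le\mathbf c^T\Sigma(a')\mathbf c\cdot\langle y,\Phi(a')y\rangle$. Expanding $\Phi(a')$ proves (A.1). ∎

**Lemma A.2.** *Let $a$ and $a'$ be feasible with $s(a')\le s(a)$, and let $t>0$. There is a random allocation $\hat a$ with*
$$\mathbb E\,\Sigma(\hat a)\preceq\Sigma(a+ta'),\qquad\mathbb E\operatorname{cost}(\hat a)\le4+t.$$

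*Proof.* Start from $a+ta'$, which has $n=N+tN'$ shared samples. Consider the models with $m_i'=0$ and $0<m_i<n/2$. Independently for each, give it $n$ samples of its own with probability $q_i=2m_i/n$, and discard it otherwise.

Fix $\mathbf c$, and let $h_i$ be the minimizers in (2.2) for $a+ta'$. For a randomized model, use $h_i/q_i$ if it is kept and $0$ if not. These choices are independent with means $h_i$. Each therefore contributes
$$\frac{(1/q_i-1)\|h_i\|^2}{n}+\frac{\|h_i\|^2}{q_in}\le\frac{\|h_i\|^2}{m_i}$$
to the expected variance, in place of $\|h_i\|^2/m_i$. This proves the first claim.

A randomized model has expected cost $2nq_iC_i=4C_im_i$. A model with $m_i'=0$ and $m_i\ge n/2$ costs $C_i(n+m_i)\le3C_im_i$. Hence
$$\mathbb E\operatorname{cost}(\hat a)\le s(a')n+t\sum_iC_im_i'+4\sum_iC_im_i\le t+s(a)N+4\sum_iC_im_i\le t+4.\qquad∎$$

*Proof of Proposition 3.2.* Let $a$ be determinant-optimal and $a'$ feasible. By (2.5) and $\log x\le x-1$, the allocation $a$ minimizes $\log\det\Sigma+p\operatorname{cost}$ over all allocations. Thus Lemma A.1 applies with $\lambda=p$.

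The derivative of $v$ with respect to $N$ is $-\|y\|^2$, and that of the cost is $s(a)$. Optimality and (A.2) give $\|y\|^2/v\le p\,s(a)$. Since $s(a')N'+\sum_iC_im_i'\le1$, inequality (A.1) yields
$$L(a,a')\le p\max\{4,\;s(a)/s(a')\}\le p\max\{4,S\}.\tag{A.3}$$

It remains to show $L(a,a')\le\Lambda_p$. If $s(a')>s(a)$, then (A.3) gives $L(a,a')\le4p\le p4^{p-1}\le\Lambda_p$.

If $s(a')\le s(a)$, apply (2.5) to the allocation of Lemma A.2. Since $\log$ and $\log\det$ are concave and increasing,
$$\log\det\Sigma(a)\le\mathbb E\big[p\log\operatorname{cost}(\hat a)+\log\det\Sigma(\hat a)\big]\le p\log(4+t)+\log\det\Sigma(a+ta').$$
By (2.4), $1+tL(a,a')\le(4+t)^p$ for every $t>0$. ∎

*Proof of Proposition 3.5.* A minimizer exists, because the penalized function is lower semicontinuous and tends to infinity with $\sum_im_i$.

Multiply every $m_i$ by $1-\epsilon$. This raises $\log\det\Sigma$ by at most $-p\log(1-\epsilon)$ and lowers the cost by $\epsilon\sum_iC_im_i$. Letting $\epsilon\to0$ gives $\sum_iC_im_i\le p/\lambda$.

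Next we show that $m_i>0$ implies $m_i\ge N$. Change coordinates in $\mathbb R^p$ so that $\Sigma(a)=I_p$, and put $y_d=\Phi(a)^{-1}g_{0,d}$. Stationarity in $m_i$ gives $\sum_d\|P_iy_d\|^2=\lambda C_i$.

Replace $m_i$ by $m_i/q$ with probability $q$, and by $0$ otherwise. Rescale $h_i$ as in Lemma A.2. The expected cost falls by $(1-q)NC_i$. The expected trace of $\Sigma$ rises by at most
$$\frac{1/q-1}{N}\sum_d\|m_iP_iy_d\|^2=\frac{(1-q)m_i^2\lambda C_i}{qN}.$$
Since $\log\det X\le\operatorname{tr}X-p$, optimality gives $m_i^2\ge qN^2$. Let $q\to1$.

It follows that $\operatorname{cost}(a)\le N+2p/\lambda=1$. Also, $\Phi(a)\succeq N\,\mathrm{Id}$ gives $\|y\|^2/v\le1/N=8p+1$. Since $4\lambda=8p+1$, inequality (A.1) bounds the loss by $8p+1$. ∎

## Appendix B. Proof of Proposition 3.3

The following lemma turns a bad example for the determinant into a bad example for any objective. It holds for a fixed ensemble and under model selection.

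**Lemma B.1.** *Suppose that, in a balanced Gaussian ensemble, every determinant-optimal allocation gives output 1 more than $L$ times its best variance. Let $L'<L$ and let $\phi$ be an objective. Then there is a Gaussian ensemble with $\operatorname{Var}[\mathbf g_0]=I_p$ in which every minimizer of $\phi$ loses more than $L'$ on some output. It has the original costs and one more model, of arbitrarily small cost.*

*Proof.* We identify diagonal matrices with vectors and operate on them entrywise. Let $\sigma^*$ be the vector of infimal variances, and let $\sigma^\circ$ be the variance vector of one determinant-optimal allocation.

*Step 1: allocations with small loss have a larger determinant.* Call a feasible allocation *fair* if $\sigma\le L\sigma^*$. Fair allocations have $N$ bounded away from zero, so they form a compact set, and none is determinant-optimal. Hence there are $\delta,U>0$ such that $u=\log(\sigma/\sigma^\circ)$ satisfies
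$$\sum_du_d\ge2p\delta,\qquad-U\le u_1<0<u_2=\dots=u_p\le U\tag{B.1}$$
for every fair allocation. Here $u_1<0$ because $\sigma_1\le L\sigma_1^*<\sigma_1^\circ$, and then $u_2>0$ because the sum is positive. Decrease $\delta$ so that $L'e^\delta\le L$, and fix an integer $T>2U/\delta$.

*Step 2: rescaled copies.* For $\tau\in[\tau_{\min},1/2]^p$, replace $\mathbf g_0$ by $\sqrt\tau\,\mathbf g_0+\sqrt{1-\tau}\,\boldsymbol\zeta$, where $\boldsymbol\zeta$ is an independent standard normal vector. Add a model of cost $\epsilon$ that returns $\boldsymbol\zeta$. The assumptions of Section 3.1 still hold. By (2.2), the new variances are
$$\tau\sigma+\frac{1-\tau}{N+m_{K+1}}>\tau\sigma,\tag{B.2}$$
where $\sigma$ belongs to the feasible original allocation obtained by ignoring the new model.

Conversely, take any feasible original allocation, scale it by $1-\sqrt\epsilon$, and run the new model $\epsilon^{-1/2}$ times in total. This *lifted* allocation is feasible. For small $\epsilon$, its variances are at most
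$$\frac{\tau\sigma}{1-\sqrt\epsilon}+\sqrt\epsilon<e^\delta\tau\sigma,\tag{B.3}$$
uniformly in $\tau$ and $\sigma$, because $\tau\sigma\ge\tau_{\min}\sigma^*>0$.

We also allow the outputs to be permuted. All these copies have the same costs and the same high-fidelity covariance, so $\phi$ is the same function for all of them.

*Step 3: a cycle.* Suppose each copy has a minimizer of $\phi$ that loses at most $L'$ on every output. Start from $x=-M\mathbf 1$ and repeat the following step $T$ times.

Permute the outputs so that output 1 sits at a largest entry of $x$, and put $\tau=e^{x-\delta}/\sigma^\circ$. Take such a minimizer for this copy. Let $\Sigma_\phi$ be its covariance, and let $\sigma$ be as in (B.2). By (B.2) and (B.3),
$$\tau\sigma<\Sigma_\phi\le L'e^\delta\tau\sigma^*,$$
so $\sigma$ belongs to a fair allocation. Replace $x$ by $x'=\log(\tau\sigma)=x-\delta+u$. Comparing the minimizer with the lift of $\sigma^\circ$ gives
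$$\phi(e^{x'})<\phi(\Sigma_\phi)<\phi(e^\delta\tau\sigma^\circ)=\phi(e^x).$$

Each entry of $x$ moves by at most $U+\delta$ per step. We can therefore choose $M$, then $\tau_{\min}$, then $\epsilon$ in advance, so that all $T$ steps are valid.

By (B.1), the mean of the entries of $x$ rises by at least $\delta$ per step. Up to a common shift, a step lowers a largest entry by at most $2U$. The largest and smallest entries therefore never differ by more than $2U$. After $T$ steps every entry exceeds $-M$, although $\phi(e^x)$ has decreased. This contradicts the monotonicity of $\phi$. ∎

Case 1 of Proposition 3.3 follows by applying the lemma to Section 4.1. Case 2 follows from Proposition 4.1(1). Case 3 follows from Proposition 4.1(2) and (3), with $\theta$ near one and total cost slightly below $S_0$ to leave room for the added model. ∎

## Appendix C. Proof of Proposition 3.7

Rescale the costs to $(C_0,C_1,C_2)=(r,t-1,1)$ with $2\le t\le r$, and let $B$ be the budget. Take independent standard normal $X,E\in\mathbb R$ and $Y,Y'\in\mathbb R^{p-1}$, and set
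$$\mathbf f_0=(X,Y),\qquad\mathbf f_1=(X+\kappa E,Y'),\qquad\mathbf f_2=(E,Y).$$

The MOACV estimator uses a set $\mathcal Z_0$ and two sets $\mathcal Z_i^*,\mathcal Z_i$ for each low-fidelity model. Describe them by the vectors
$$w_0=\frac{\mathbf 1_{\mathcal Z_0}}{|\mathcal Z_0|},\qquad w_i=\frac{\mathbf 1_{\mathcal Z_i^*}}{|\mathcal Z_i^*|}-\frac{\mathbf 1_{\mathcal Z_i}}{|\mathcal Z_i|},$$
with $w_i=0$ for a discarded model. With optimal weights the covariance is $\operatorname{diag}(\sigma_1,\sigma_2,\dots,\sigma_2)$, where
$$\sigma_1=\min_{\alpha,\beta}\big\{\|w_0+\alpha w_1\|^2+\|\kappa\alpha w_1+\beta w_2\|^2\big\},\qquad\sigma_2=\min_\beta\|w_0+\beta w_2\|^2.$$

Call the sets *tied* if $w_1$ and $w_2$ are nonzero and parallel. Then every point in the support of $w_0$, $w_1$, or $w_2$ costs at least $t$. Each vector $w_0+\alpha w_i$ has sum one and at most $B/t$ nonzero entries, so $\sigma_1,\sigma_2\ge t/B$.

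If the sets are not tied, either $w_1=0$ or $w_1$ is outside the span of $w_2$. Then $\sigma_1\to\|w_0\|^2\ge r/B$ as $\kappa\to\infty$. For fixed $B$ the convergence is uniform, since there are finitely many choices of sets up to relabeling.

Now take $|\mathcal Z_0|=1$ and $\mathcal Z_i^*=\mathcal Z_0\subset\mathcal Z_i$. Choosing $\mathcal Z_1=\mathcal Z_2$ gives $\sigma_1\le1/\lfloor(B-r)/t\rfloor$ for every $\kappa$. Discarding model 1 instead gives $\sigma_2\le1/\lfloor B-r\rfloor$. Thus, for large $B$ and then large $\kappa$, untied sets lose at least $0.9\,r/t$ on output 1, and tied sets lose at least $0.9\,t$ on output 2. Taking $t=\sqrt r$ proves statement 2.

For statement 1, take $t=\max\{2,(3pr)^{1/p}\}$, so that $t\le\sqrt6\,r^{1/p}\le r$. Tied sets have $B^p\det\Sigma\ge3pr$. On the other hand, discard model 1 and take $|\mathcal Z_0|=\lfloor B/(pr)\rfloor$, $\mathcal Z_2^*=\mathcal Z_0\subset\mathcal Z_2$, and $|\mathcal Z_2|=\lfloor B(p-1)/p\rfloor$. As $B\to\infty$,
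$$B^p\det\Sigma\to pr\Big(\frac p{p-1}\Big)^{p-1}<3pr.$$
For large $B$, every determinant-optimal choice is therefore untied. It loses at least $0.9\,r/t\ge r^{1-1/p}/3$. ∎

## Appendix D. Proof of Proposition 4.1

Consider a feasible allocation that uses $j\ge1$ low-fidelity models. Put
$$x=\frac j{K+1},\qquad b_0=NjC,\qquad b_1=C\sum_im_i,\qquad\omega_d=\operatorname{Var}[g_{i,d}]=\gamma_dC+\frac K{K+1}.$$
Thus $b_0$ and $b_1$ are the low-fidelity spending on shared and on separate samples, and $N+b_0+b_1\le1$.

In (2.3), take $z=g_{0,d}+\zeta$, where $\zeta$ is the shortest combination of the noises with $\langle\zeta,\xi_{i,d}\rangle=-u\sqrt{\gamma_dC}$ for every used model. The noise covariance of the used models has eigenvector $\mathbf 1$ with eigenvalue $1-x$, so $\|\zeta\|^2=u^2\gamma_dCj/(1-x)$. Hence
$$\frac1{\sigma_d}\le N+\gamma_d\min_u\left\{\frac{u^2b_0}{1-x}+\frac{(1-u)^2b_1}{\omega_d}\right\}=N+\gamma_d\left(\frac{1-x}{b_0}+\frac{\omega_d}{b_1}\right)^{-1}.\tag{D.1}$$
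Equality holds when the positive $m_i$ are equal, because the unique minimizer in (2.3) is then symmetric in the used models.

Define $h=((1-x)/b_0+1/b_1)^{-1}$, with $h=x=0$ if $j=0$. In each case below $\omega_d\to1$, so the last term of (D.1) is $(1+O(|\omega_d-1|))\gamma_dh$. The Cauchy–Schwarz inequality and the budget give
$$h\le\frac{1-N}{(1+\sqrt{1-x})^2},\qquad 0\le h\le1-N(1+xKC).\tag{D.2}$$

The *full allocation* uses all models equally, with $b_0=K^{-1/2}$ and the whole budget spent. If $K\to\infty$ with $KC$ bounded away from zero, it has $N\to0$ and $h\to1$.

**Statement 1.** Fix $0<L<\Lambda_p$. For $N=t/(4+t)$,
$$\Big(LN+\frac{1-N}4\Big)\Big(\frac{1-N}4\Big)^{p-1}=\frac{1+tL}{(4+t)^p}<1.$$
The left side is also below one at $N=0$ and $N=1$. By compactness, we can fix $\gamma$ so large that
$$\max_{0\le N\le1}\Big(LN+\frac{1-N}4\Big)\Big(\frac N\gamma+\frac{1-N}4\Big)^{p-1}<1.\tag{D.3}$$

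Take $\gamma_1=1/L$, $\gamma_2=\gamma$, and $C=K^{-1/2}$, and let $K\to\infty$. By (D.1), $F=L\gamma^{1-p}/\det\Sigma$ satisfies
$$F\le(1+o(1))(LN+h)(N/\gamma+h)^{p-1}.$$
The full allocation has $F\to1$.

Suppose determinant-optimal allocations had $N$ bounded away from zero along a subsequence. Since $KC\to\infty$, (D.2) would give $x\to0$ and $h\le(1+o(1))(1-N)/4$. Then (D.3) would give $\limsup F<1$, contradicting optimality.

Hence $N\to0$, and (D.1) gives $\sigma_1\ge L-o(1)$. Since $L<\Lambda_p$ was arbitrary, statement 1 follows.

**Statement 2.** Take $K=p^6$, $C=(S_0-1)/K$, $\gamma_1=0$, and $\gamma_2=p^2$. Then $\sigma_1=1/N$ and $\omega_d=1+O(p^{-4})$. For large $p$, the quantity $F=\gamma_2^{1-p}/\det\Sigma$ satisfies
$$F\le N(h+2p^{-2})^{p-1}.$$
Using all models equally with $N=1/(pS_0)$ and $b_1=1-1/p$ gives $F\ge(1-o(1))/(epS_0)$.

A determinant-optimal allocation therefore has $h\to1$, and so $x\to1$ by (D.2). Put $\nu=pN(1+x(S_0-1))$. The second bound in (D.2) reads $h\le1-\nu/p$, so
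$$F\le(1+o(1))\frac{\nu\,e^{-\nu(p-1)/p}}{pS_0}.$$
The function $\nu e^{-\nu}$ attains its maximum $1/e$ only at $\nu=1$ and vanishes at infinity. Hence $\nu\to1$ and $\sigma_1\sim pS_0$.

**Statement 3.** Take the same $K$ and $C$, with $\gamma_1=4\theta p$ and $\gamma_2=0$. Then
$$1/\det\Sigma\le\big(N+(1+o(1))4\theta ph\big)N^{p-1}.$$
Plain MC has determinant one, so an optimal allocation has $N^{p-1}\ge1/(1+4p)$ for large $p$. Hence $N\to1$. By (D.2), $x\to0$ and $h\le(1+o(1))(1-N)/4$.

Fix $\theta'\in(\theta,1)$. For large $p$, the inequality $\log z\le z-1$ gives
$$0\le-\log\det\Sigma\le(\theta'p-1)(1-N)-(p-1)(1-N)=-(1-\theta')p(1-N).$$
Thus $N=1$, the optimal allocation is plain MC, and $\sigma_1=1$. The full allocation has $\sigma_1\sim1/(4\theta p)$, which proves statement 3. ∎
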